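# Active Cycles and the Width of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of computing a marginal distribution in a Bayesian network is governed by the treewidth of a moralized ancestral graph. We determine how large this width can be when the directed acyclic graph has no active cycle. With $n$ nodes and at most $\Delta\ge3$ parents per node, it is $O(n^{1-1/\log_2\Delta})$. The bound remains true when $\Delta$ is replaced by the growth rate of the sets of ancestors, and in that form it is attained. A polynomial saving persists when only long active cycles are excluded. We deduce a subexponential algorithm for exact marginalization, which is optimal under the Exponential Time Hypothesis, and tight bounds on the number of parents needed to make a copula-based network integration-free.

## 1 Introduction

A Bayesian network (BN) represents a joint distribution by a directed acyclic graph (DAG) and one conditional distribution per node [16]. The distribution of a node $v$ and its parents is obtained by summing or integrating out the other ancestors of $v$, one at a time. In the best order, the functions that appear have at most $w+1$ arguments, where $w$ is the treewidth of the moral graph of the ancestors of $v$ [15]. We call the largest such $w$ the *width* of the DAG. It can be proportional to the number of nodes, even when no node has more than three parents.

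The width matters in particular for pair-copula Bayesian networks (PCBNs), where such marginals are needed just to evaluate the density [1]. Derumigny, Horsman and Kurowicka [8] proved that integration can be avoided exactly when the DAG contains neither *active cycles* nor *interfering v-structures*. An active cycle is a chordless cycle with at least four nodes and exactly one converging connection. In [7] they studied the first restriction on its own. They described the arcs forced around a minimal trail, in particular when the conditioning and target nodes form a set with *local relationships*.

These results concern one trail at a time. They leave open what the absence of active cycles implies for the whole graph, and whether it makes computation any easier. In an undirected graph of bounded degree, excluding long chordless cycles bounds the treewidth [4]. That theorem does not apply here, because chordless cycles with two or more converging connections are allowed to have any length.

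In this paper we answer the question. For a fixed bound $\Delta\ge10$ on the number of parents, the largest width of a DAG with $n$ nodes is as follows.

| Restriction | Largest width |
|---|---|
| none, or only no interfering v-structures | $\Theta(n)$ |
| no active cycle with more than $\ell$ nodes | $n^{1-\Theta(1/(\ell\log\Delta))}$ |
| no active cycle | $n^{1-1/(\log_2\Delta+O(1))}$ |
| no active cycle and no interfering v-structures | $\Delta$ |

The two middle rows are the main results (Theorems 5.1 and 5.2). The third row has an exact form. If every node has $O(\beta^j)$ ancestors at distance $j$, where $\beta>2$, then the width is
$$O\big(n^{1-1/\log_2\beta}\big),$$
and this order is attained for every even $\beta\ge4$. The upper bounds extend from single nodes to sets with local relationships.

Our approach is to show that excluding long active cycles forces a form of negative curvature: the level at which two nodes first have a common descendant satisfies Gromov's hyperbolicity inequality. Separators of size $n^{1-1/Q}$ are known for hyperbolic spaces and groups, from the work of Benjamini, Schramm and Timár [3] and of Hume, Mackay and Tessera [11]. These are the closest earlier results, and our summation over levels follows theirs. They assume bounded degree and a hyperbolic metric. We assume only that certain induced subgraphs are absent, and a node may have any number of children. Our extremal graphs stack discrete versions of Laakso's spaces [13], in the manner of a hyperbolic filling [5].

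Section 2 contains the definitions. In Section 3 we show that trails far from the root must be long, and in Section 4 we locate a part of the graph where this can be exploited. The main theorems are proved in Section 5, and their consequences for BNs and PCBNs in Section 6.

## 2 Directed graphs and their width

Let $G=(V,E)$ be a finite DAG. A **path** follows the directions of the arcs and may consist of one node. A **trail** is a path in the skeleton, and a **chord** is an arc between non-consecutive nodes of a trail or cycle. A **converging connection** is a pair of consecutive arcs $\to v\leftarrow$. Every node counts as its own ancestor and descendant.

We write $pa(v)$ and $ch(v)$ for the parents and children of $v$, and $fa(v)=\{v\}\cup pa(v)$ for its **family**. The set of ancestors of nodes of $K$ is $An(K)$, and $G[U]$ is the subgraph induced by $U$. The **moral graph** $G^m$ joins two nodes if they belong to a common family. A DAG is **rooted** if it has only one node without children, called its **root**. Every node then has a path to the root.

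**Definition 2.1 (Active cycle).** An **active cycle** is a chordless cycle of the skeleton with at least four nodes and exactly one converging connection. For $\ell\ge3$, a DAG is **$\ell$-bounded** if none of its active cycles has more than $\ell$ nodes.

An active cycle consists of two paths from a source to a sink. Being $3$-bounded means having no active cycle.

A **trek** between $y$ and $z$ is a trail without converging connections. It consists of two paths, its **sides**, from a node called the **top** to $y$ and to $z$. Similarly, a **join** is a trail made of two paths from $y$ and $z$ to a node called the **bottom**.

**Definition 2.2 (Local relationships [7]).** A set $K\subseteq V$ has **local relationships** if two nodes of $K$ are adjacent whenever there is a trek between them with no interior node in $K$.

Every singleton has local relationships. The statement about treks in the next lemma is essentially [7, Lemma 4.3].

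**Lemma 2.1.** *Let $y\ne z$ have a common descendant. Two paths from $y$ and $z$ to a common node, with the fewest arcs in total, form a chordless join. The analogous statement holds for common ancestors and treks.*

*Proof.* Let the paths be $y_0\to\dots\to y_a$ and $z_0\to\dots\to z_b=y_a$. A second common node, or a chord of one of the paths, would give a shorter pair. An arc $y_i\to z_j$ with $i<a$ and $j<b$ would give two paths to $z_j$ with $i+1+j<a+b$ arcs. Arcs $z_j\to y_i$ are excluded in the same way. For treks, reverse all arcs. ∎

We write $\mathrm{tw}$ for treewidth. The treewidth of a DAG is that of its skeleton.

**Definition 2.3 (Width and growth).** For nonempty $K\subseteq V$, let
$$w_G(K)=\mathrm{tw}\big(G[An(K)]^m\big),\qquad w(G)=\max_{v\in V}w_G(\{v\}).$$
We call $w(G)$ the **width** of $G$. We say that $G$ has **growth** $(\alpha,\beta)$ if, for all $v\in V$ and $j\ge0$, there are at most $\alpha\beta^j$ nodes whose shortest path to $v$ has $j$ arcs.

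A DAG with at most $\Delta$ parents per node has growth $(1,\Delta)$. Replacing each node by its family turns a tree or path decomposition of its skeleton into one of its moral graph. Hence
$$\mathrm{tw}(G^m)+1\le(\Delta+1)(\mathrm{tw}(G)+1).\tag{1}$$

We use three standard facts about an undirected graph $H$ (see [10, 17], and [14] for perfect orderings).

* **(T1)** For every set $W$ of nodes, one can delete at most $\mathrm{tw}(H)+1$ nodes so that each remaining component contains at most $|W|/2$ nodes of $W$.
* **(T2)** There is a set $W$ with $|W|>\mathrm{tw}(H)$ such that, for every $k$, any two disjoint $k$-subsets of $W$ are connected by $k$ node-disjoint paths.
* **(T3)** We have $\mathrm{tw}(H)\le t$ if and only if the nodes can be ordered so that, for each node, some set of at most $t$ earlier nodes separates it from the remaining earlier nodes. The first node of the ordering can be prescribed.

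## 3 About trails far from the root

In this section $G$ is an $\ell$-bounded DAG with root $r$, and $h=\ell-2$. A nonempty set $D\subseteq V$ is **closed** if it contains all children of its nodes. In particular, $r\in D$. We fix such a set.

**Definition 3.1 (Level).** The **level** $\lambda(x)$ is the number of arcs of a shortest path from $x$ to $D$. We put $V_j=\{x:\lambda(x)\ge j\}$.

Along an arc the level drops by at most one, although it can rise by any amount. There is no arc in either direction between $V_2$ and $D$.

**Lemma 3.1.** *Let $j\ge1$. If $x$ and $y$ have a common ancestor in the graph $G[V_{j+h}]$, then they have a common descendant in the graph $G[V_j]$.*

*Proof.* Suppose they do not. Take paths in $G[V_{j+h}]$ from a common ancestor to $x$ and to $y$. From $x$, follow a shortest path to $D$ up to its node $x'$ of level $j$, and call this part $R_x$. Define $y'$ and $R_y$ similarly. Let $U\subseteq V_j$ be the set of nodes on these four paths. The nodes $x'$ and $y'$ are distinct, and they are the only nodes of $U$ of level $j$.

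Let $T$ be a shortest trek between $x'$ and $y'$ in $G[U]$, with top $s$. It is chordless by Lemma 2.1. If $s$ were on $R_x$, then $y'$ would be a common descendant of $x$ and $y$ in $G[V_j]$. Similarly, $s$ is not on $R_y$. Therefore $\lambda(s)\ge j+h$, and each side of $T$ has at least $h$ nodes besides $s$.

Let $H$ be the subgraph induced by the nodes of $T$ and all nodes of level less than $j$. Every node has a path to $r$ in $H$. The interior nodes of $T$ have level greater than $j$, so $x'$ and $y'$ are the only nodes of $T$ with a child in $H$ outside $T$. In particular, $s$ has exactly two children $a,b$ in $H$.

Let $J$ be a shortest join between $a$ and $b$ in $H$. Its nodes are descendants of $s$, so only $a$ and $b$ are adjacent to $s$. Thus $s$ and $J$ form a chordless cycle with exactly one converging connection.

The nodes $a$ and $b$ have no common descendant within $T$. Hence one of the two paths of $J$ leaves $T$, and it can do so only after running through the whole of its side. The cycle therefore contains at least $h$ nodes of that side, a node outside $T$, the node $s$ and the other child of $s$. It is an active cycle with at least $h+3=\ell+1$ nodes, which is a contradiction. ∎

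**Definition 3.2 (Meeting level).** Let $(x|y)$ be the largest $j$ such that $x,y\in V_j$ and these nodes have a common descendant in $G[V_j]$.

The value $j=0$ always qualifies, because $G$ is rooted.

**Corollary 3.1.** *For all $x,y,z\in V$,*
$$(x|z)\ge\min\{(x|y),(y|z)\}-h.\tag{2}$$

*Proof.* Let $j$ be the right-hand side. We may assume that $j\ge1$. In $G[V_{j+h}]$, choose a common descendant $t$ of $x,y$ and a common descendant $t'$ of $y,z$. The nodes $t,t'$ have the common ancestor $y$. By Lemma 3.1 they have a common descendant in $G[V_j]$, and so do $x$ and $z$. ∎

This is the inequality satisfied by the Gromov product in a hyperbolic space. As in that setting, we combine it with Frink's lemma ([9], in the form of [19, Theorem 1.2]). The lemma states the following. If $\rho\ge0$ is symmetric, vanishes exactly on the diagonal and satisfies $\rho(x,z)\le2\max\{\rho(x,y),\rho(y,z)\}$, then every sequence $x_0,\dots,x_k$ satisfies
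$$\rho(x_0,x_k)\le4\sum_{i=1}^k\rho(x_{i-1},x_i).$$

Give each node $u$ the **weight** $\mu(u)=2^{-\lambda(u)/h}$.

**Proposition 3.1.** *If $x,y\in V_2$ have no common descendant in $G[V_2]$, then the nodes of any trail between them have total weight at least $1/16$.*

*Proof.* Put $\rho(u,v)=2^{-(u|v)/h}$ for $u\ne v$, and $\rho(u,u)=0$. By (2), Frink's lemma applies. Since $(x|y)\le1$, we have $\rho(x,y)\ge1/2$. For an arc $u\to v$ we have $(u|v)\ge\min\{\lambda(u),\lambda(v)\}$, so $\rho(u,v)\le\mu(u)+\mu(v)$. Summing along the trail gives $1/2\le8\sum_u\mu(u)$. ∎

## 4 Properties of frontiers

We keep the setting of Section 3. We also assume that no active cycle passes through $r$, and that every node other than $r$ has at most $\Delta$ parents, where $\Delta\ge2$.

**Definition 4.1 (Frontier).** The **frontier** $F$ is the set of nodes of level $1$. For $b\in F$, let $A_b$ be the set of nodes of $V_2$ that have a path to $b$ in $G[V_2\cup\{b\}]$. For $x\in V_2$ and $b\in F$, put
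$$\begin{aligned}
F(x)&=\{c\in F: x\in A_c\},\\
N[b]&=\{b\}\cup\{c\in F:A_b\cap A_c\ne\emptyset\},\\
I(b)&=\{c\in F: c\text{ has a child in }A_b\}.
\end{aligned}$$
For $S\subseteq F$, write $A(S)=\bigcup_{b\in S}A_b$ and $N[S]=\bigcup_{b\in S}N[b]$.

Every $F(x)$ is nonempty, so the sets $A_b$ cover $V_2$. The next lemma shows that each of them meets only a bounded number of the others, however many children the nodes have.

**Lemma 4.1.** *There is an integer $d=d(\Delta,\ell)\ge\Delta+1$ such that each of the sets $I(b)$, $F(x)$ and $N[b]$ has at most $d$ elements.*

*Proof.* For $u\ne r$, let $B(u)$ be the set of nodes that have a path to $u$ with at most $\ell$ arcs. Then $|B(u)|\le\gamma:=\Delta^{\ell+1}$. For each $b\in F$, fix a shortest path $Q_b$ from $b$ to $r$ in $G[D\cup\{b\}]$.

We first describe how a trek is closed into a cycle. Let $T$ be a chordless trek between distinct $b,c\in F$, whose interior is nonempty and contained in $V_2$. Let $J$ be a shortest join between $b$ and $c$ in the subgraph induced by the nodes of $Q_b$ and $Q_c$. The nodes $b,c$ are not adjacent and $D$ is closed, so the bottom $t$ of $J$ lies in $D$. No arc connects the interior of $T$ to the interior of $J$. Therefore
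$$T\cup J\text{ is an active cycle, so it has at most }\ell\text{ nodes and }t\ne r.\tag{3}$$

**The set $I(b)$.** Let $c\in I(b)$. A shortest path from $c$ to $b$ in $G[V_2\cup\{b,c\}]$ is a chordless trek. Either it is a single arc or (3) applies. Hence $I(b)\subseteq B(b)$.

**The set $F(x)$.** Let $R(b)$ be the union of the sets $B(u)$, over all $u\ne r$ among the first $\ell+1$ nodes of $Q_b$. We claim that distinct $b,c\in F(x)$ satisfy $c\in R(b)$ or $b\in R(c)$.

This is clear if $b$ and $c$ are adjacent. Otherwise, apply (3) to a shortest trek between them in $G[V_2\cup\{b,c\}]$. By symmetry, we may assume that $t$ lies on $Q_b$. The join $J$ contains a path from $b$ to $t$ in $G[D\cup\{b\}]$ with at most $\ell$ arcs. Since $Q_b$ is shortest, $t$ is among its first $\ell+1$ nodes. Also $c\in B(t)$, which proves the claim.

Counting pairs gives $\binom{|F(x)|}{2}\le|F(x)|(\ell+1)\gamma$. Thus $|F(x)|\le f:=2(\ell+1)\gamma+1$.

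**The set $N[b]$.** Let $c\in N[b]\setminus\{b\}$. Choose $s\in V_2$ and paths from $s$ to $b$ and to $c$, with interiors in $V_2$, having the fewest arcs in total. They form a trek $T$. A chord starting in $V_2$ would either shorten a side or provide the top of a shorter pair of paths. So every chord of $T$ starts at $b$ or $c$, and by acyclicity it ends on the opposite side. There are three cases.

* Some chord starts at $c$. Then $c\in pa(b)\cup I(b)\subseteq B(b)$.
* There is no chord. Then $s\in B(b)$ by (3).
* There are chords, and they all start at $b$. Let $u$ be the first child of $b$ on the side from $s$ to $c$. The side from $s$ to $b$, the arc $b\to u$ and the path from $s$ to $u$ form a chordless cycle with one converging connection. It has at most $\ell$ nodes, so $s\in B(b)$.

Hence either $c\in B(b)$, or $c\in F(s)$ for some $s\in B(b)\cap V_2$. The lemma follows with $d=\gamma(f+1)$. ∎

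The constant $d$ does not depend on $D$. We now choose $D$ so that a given set of nodes is split by the sets $A_b$.

**Lemma 4.2.** *Let $K=pa(r)$, let $k\ge1$ be an integer, and let $W\subseteq V\setminus\{r\}$ satisfy $|W|\ge\max\{10d^2k,\,2|K|\}$. There are a closed set $D$ and a subset $S$ of its frontier such that*
$$|S|\le|K|,\qquad|W\cap A(S)|\ge k,\qquad|W\setminus A(N[S])|\ge k.$$

*Proof.* List the nodes as $v_1,\dots,v_n=r$, with parents before children. The sets $D_i=\{v_i,\dots,v_n\}$ are closed, and the frontier of $D_1$ is empty.

**Case 1: for some $D_i$ there is a frontier node $a$ with $|W\cap A_a|\ge k$.** Take $D=D_i$ with $i$ smallest, and mark the objects associated with $D_{i-1}$ by a prime. We have $V_2'\subseteq V_2$. Every node of $Q=V_2\setminus V_2'$ belongs to $F'$ and is a parent of $v_{i-1}$, so $|Q|\le\Delta$.

Let $b\in F$ and $x\in A_b\setminus Q$, and take a path from $x$ to $b$ in $G[V_2\cup\{b\}]$. Its first node $y$ outside $V_2'$ lies in $F'\cap(Q\cup\{b\})$, and $x\in A_y'$. By the minimality of $i$,
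$$|W\cap A_b|\le\Delta+(\Delta+1)(k-1)\le dk.$$
Thus $|W\cap A(N[a])|\le d^2k$, and $S=\{a\}$ has the required properties.

**Case 2: there is no such $D_i$.** Take $D=\{r\}$, so that $F=K$ and $|W\cap V_2|\ge|W|/2$. Assign each $x\in W\cap V_2$ to one element of $F(x)$. Each frontier node receives fewer than $k$ nodes. We can therefore form disjoint sets $S_1,\dots,S_g\subseteq F$, each receiving between $k$ and $2k$ nodes, with fewer than $k$ nodes left over. From $2kg+k\ge5d^2k$ we get $g\ge2d^2$.

A node $x\in V_2$ lies in $A(N[S_i])$ only if $S_i$ meets $N[F(x)]$. This happens for at most $d^2$ indices $i$. Hence some $i$ satisfies $|W\cap A(N[S_i])|\le d^2|W|/g\le|W|/2$, and we take $S=S_i$. ∎

## 5 Width of DAGs with no long active cycle

**Theorem 5.1.** *Let $\ell\ge3$, $\alpha\ge1$ and $\beta>2$, and put*
$$\varepsilon=\frac1{(\ell-2)\log_2\beta}.$$
*There is a constant $C=C(\alpha,\beta,\ell)$ with the following property. If $G$ is an $\ell$-bounded DAG with growth $(\alpha,\beta)$, and $K\ne\emptyset$ has local relationships, then*

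*(i) $\mathrm{tw}(G[U])\le C|K|^\varepsilon|U|^{1-\varepsilon}$ for every nonempty $U\subseteq An(K)$;*

*(ii) $w_G(K)\le C|K|^\varepsilon|An(K)|^{1-\varepsilon}$.*

*Proof.* Every node has at most $\Delta=\lfloor\alpha\beta\rfloor$ parents, so (ii) follows from (i) and (1). In (i) we may assume that $|U|>|K|$, since otherwise the bound $\mathrm{tw}(G[U])\le|U|$ suffices. Put $\Phi=|K|^\varepsilon|U|^{1-\varepsilon}\ge|K|$.

Replace $G$ by $G[An(K)]$, and add a root $r$ with $pa(r)=K$. An active cycle through $r$ would contain a trek between two non-adjacent nodes of $K$ with no interior node in $K$. This is excluded by Definition 2.2. So the assumptions of Sections 3 and 4 hold.

Take $W\subseteq U$ as in (T2) for the skeleton of $G[U]$. We may assume that $|W|\ge\max\{10d^2,2|K|\}$. Put $k=\lfloor|W|/(10d^2)\rfloor$. Since $\mathrm{tw}(G[U])<|W|\le20d^2k$, it suffices to show that $k=O(\Phi)$.

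Choose $D$ and $S$ by Lemma 4.2. Put $S^0=S$ and $S^{i+1}=N[S^i]$. Then $|S^i|\le d^i|K|$, and
$$u\in A(S^i)\quad\Longrightarrow\quad F(u)\subseteq S^{i+1}.\tag{4}$$
By (T2), there are $k$ disjoint trails in $G[U]$ from $A(S)$ to the complement of $A(S^1)$. Stop each trail at its first node $y$ outside $A(S^1)$. Let $x$ be its initial node and $z$ the node preceding $y$, so that $z\in A_b$ for some $b\in S^1$. Since $z\in V_2$, we have $y\notin D$.

**Trails with $y\in F$.** If $z\to y$, then $y\in F(z)\subseteq S^2$. If $y\to z$, then $y\in I(b)$. The trails are disjoint, so there are at most $2d^2|K|$ of this kind.

**Trails with $y\in V_2$.** An arc $y\to z$ would put $y$ in $A_b$, so $z\to y$. Then $F(y)\subseteq F(z)\subseteq S^2$, and the whole trail lies in $U^*=U\cap A(S^2)$.

Suppose that $x$ and $y$ had a common descendant $t$ in $G[V_2]$. Any $c\in F(t)$ would belong both to $F(x)\subseteq S^1$ and to $F(y)$, contrary to $y\notin A(S^1)$. By Proposition 3.1, the trail therefore has weight at least $1/16$.

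Combining the two kinds of trails, we obtain
$$k\le2d^2|K|+16\sum_{u\in U^*}\mu(u).\tag{5}$$

It remains to bound the sum. Let $u\in U^*$ have level $j$. A shortest path from $u$ to $D$ reaches a node of $F(u)$ after $j-1$ arcs, and $F(u)\subseteq S^3$ by (4). So there are at most $\alpha d^3|K|\beta^{j-1}$ such nodes $u$. Each has weight $2^{-j/h}=\beta^{-\varepsilon j}$. Let $R$ be the least integer with $\beta^R\ge|U|/|K|$. Since $0<\varepsilon<1$,
$$\sum_{u\in U^*}\mu(u)\le\alpha d^3|K|\sum_{j=0}^{R}\beta^{(1-\varepsilon)j}+|U|\beta^{-\varepsilon R}=O(\Phi).$$
Together with (5), this proves the theorem. ∎

**Remark 5.1.** Both structural assumptions are needed. Take a cubic bipartite expander, and replace each edge by a new node with arcs to its two ends. For each of the two vertex classes, add a binary tree that has this class as its leaves and is directed towards its root. Call the roots $r_1$ and $r_2$.

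There is at most one path between any two nodes, so there is no active cycle. Nevertheless, $w_G(\{r_1,r_2\})$ is linear in the number of nodes, because the skeleton contains a subdivision of the expander. So local relationships cannot be dropped. Adding a common child of $r_1$ and $r_2$ gives a rooted DAG of linear width, with long active cycles. This DAG has no triangle, and hence no interfering v-structures (Definition 6.1).

We now construct graphs that attain the bound. Fix integers $q\ge2$ and $m\ge p\ge1$. Let $P_0=\{0,1,\dots,p\}$. For $1\le j\le m$, let $i\in\{1,\dots,p\}$ be congruent to $j$ modulo $p$. Obtain $P_j$ from $P_{j-1}$ by adding the midpoints of all pairs of consecutive points in $[i-1,i]$. The new points $t$ have **generation** $g(t)=j$, and the integers have generation $0$.

**Definition 5.1.** The nodes of $G(q,p,m)$ are the triples
$$x_j(t,a)=\big(j,\ t,\ (a_i)_{1\le i\le j,\ i\ne g(t)}\big),$$
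where $0\le j\le m$, $t\in P_j$, $t\le j+1$, and $a\in\{1,\dots,q\}^m$ is a word. We call $j$ the **layer** of the node. For every word $a$, the following arcs are present whenever both ends are nodes:

* **(a)** $x_j(t,a)\to x_{j-1}(t,a)$;
* **(b)** $x_j(s,a)\to x_j(t,a)$, if $s,t$ are consecutive in $P_j$, and either $g(s)>g(t)$ or $(s,t)=(j+1,j)$;
* **(c)** $x_j(s,a)\to x_{j-1}(t,a)$, if $s,t$ are consecutive in $P_j$ and $g(s)=j\ge1$.

Thus a node of layer $j$ records the first $j$ letters of a word, except the letter indexed by the generation of its point. The principal case is $p=1$, in which $P_j$ is the dyadic grid of mesh $2^{-j}$ in $[0,1]$.

**Theorem 5.2.** *The graph $G=G(q,p,m)$ has the following properties.*

*(i) It is a rooted DAG with at most $6p\,(2^{1/p}q)^m$ nodes and at most $5q$ parents per node.*

*(ii) It is $(2p+3)$-bounded. If $p=1$, it has no active cycle.*

*(iii) If $p=1$, it has growth $(4q,2q)$.*

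*(iv) $w(G)\ge\mathrm{tw}(G)\ge q^{m-1}/2-1$.*

*Proof.* **(i):** Every arc decreases $(j,g(t),t)$ lexicographically, so $G$ is acyclic. Every node other than $x_0(0,a)$ has a child. It is given by (b) if $t=j+1$, by (c) if $g(t)=j\ge1$, and by (a) otherwise. The bound on the number of nodes follows from $|P_j|\le p2^{\lceil j/p\rceil}+1\le3p2^{j/p}$.

A parent of $x_j(t,a)$ of type (a) is determined by its letter $j+1$. A parent of type (b), or of type (c), is determined by one of two points and by its letter $g(t)$, if there is one. This gives at most $q+2q+2q$ parents.

**(ii):** Call a non-integer point of $P_j$ *fresh* if it has the largest generation in its unit interval. In a subdivided interval, fresh and non-fresh points alternate. A node at a non-fresh point has at most one child. So the source of an active cycle is a node $x_j(s,a)$ with $s$ fresh.

Let $g=g(s)$, so that $j-p<g\le j$. Let $t,t'$ be the neighbours of $s$ in $P_j$. They are also its neighbours in $P_g,\dots,P_{j-1}$. In layers $g,\dots,j$, only arcs of type (a) leave the nodes at $t$ and $t'$. Within these layers, a path from the source therefore stays at the points $s,t,t'$, uses at most one arc of type (b), and preserves the first $g-1$ letters of $a$. Its first node in layer $g-1$, if it has one, is $x_{g-1}(t,a)$ or $x_{g-1}(t',a)$. These two nodes are adjacent.

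If the sink of the cycle lies in a layer at least $g$, then each of its two paths has at most $p$ arcs, and the cycle has at most $2p$ nodes. Otherwise, both paths enter layer $g-1$ after at most $p+1$ arcs, at equal or adjacent nodes. The cycle has no chord, so it closes there, and it has at most $2p+3$ nodes.

Now let $p=1$, so that $j=g$. The first case is impossible. In the second case, a path that begins with arcs of types (b) and (a) has a chord of type (c). So both paths enter layer $g-1$ after one arc. The cycle then has at most three nodes and is not active.

**(iii):** The same chord shows that a shortest path can use an arc of type (b) only as its last arc. An arc of type (a) or (c) leads from $x_j(s,a)$ to a node $x_{j-1}(t,a)$ with the same word $a$ and with $|s-t|\le2^{-j}$. Hence a node that reaches $x_j(t,a)$ by $i$ such arcs lies in layer $j+i$, at a point within distance less than $2^{-j}$ of $t$. At most $i+1$ of its letters are undetermined. So there are at most $(2q)^{i+1}$ such nodes. Allowing a last arc of type (b) gives at most $(2q)^{i+1}+2q(2q)^i=4q(2q)^i$ nodes at distance $i$.

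**(iv):** For two words $a,a'$, define a trail in layer $m$ from $x_m(0,a)$ to $x_m(p,a')$ as follows. Visit the points of $P_m$ from left to right, starting with the word $a$. At the leftmost point of generation $i$, replace the $i$-th letter by $a_i'$. This replacement does not change the current node.

Choose $a$ and $a'$ independently and uniformly. The current word is then uniform at every point. A node of layer $m$ corresponds to at most $q$ words, so it lies on the trail with probability at most $q^{1-m}$.

Apply (T1) to the set of the $q^m$ nodes $x_m(0,a)$. For each $a'$, at least half of the words $a$ give a trail that meets the deleted set. Hence $(\mathrm{tw}(G)+1)q^{1-m}\ge1/2$. Finally, $w(G)\ge\mathrm{tw}(G)$ because $G$ is rooted. ∎

**Corollary 5.1.** *Among DAGs with at most $n$ nodes, the following hold as $n\to\infty$.*

*(i) Fix an even $\beta\ge4$. The largest width of a DAG with no active cycle and growth $(2\beta,\beta)$ is $\Theta(n^{1-1/\log_2\beta})$.*

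*(ii) Fix $\Delta\ge10$ and $\ell\ge3$, and let $p=\max\{1,\lfloor(\ell-3)/2\rfloor\}$. The largest width of an $\ell$-bounded DAG with at most $\Delta$ parents per node is*
$$\Omega\Big(n^{1-\frac1{1+p\log_2\lfloor\Delta/5\rfloor}}\Big)\quad\text{and}\quad O\Big(n^{1-\frac1{(\ell-2)\log_2\Delta}}\Big).$$
*For $\ell=3$, the two denominators differ by at most $2$.*

*Proof.* The upper bounds are Theorem 5.1 for singletons. For the lower bounds, use Theorem 5.2 with $q=\beta/2$ and $p=1$ in (i), and with $q=\lfloor\Delta/5\rfloor$ in (ii). Take the largest $m$ with $6p(2^{1/p}q)^m\le n$. Then $q^m=\Omega(n^{1-1/(1+p\log_2q)})$. The last assertion follows from $\Delta/4\le2\lfloor\Delta/5\rfloor\le\Delta$. ∎

## 6 Consequences for Bayesian networks

We begin with discrete BNs whose tables are rational. General lower bounds for inference in terms of treewidth lose a logarithmic factor in the exponent [12]. In the absence of active cycles, the two bounds below match.

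**Theorem 6.1.** *(i) In the setting of Theorem 5.1, consider BNs with $n$ nodes and a bounded number of states per node. The probability $\mathbb P(X_K=x_K)$ can be computed exactly in time $2^{O(|K|^\varepsilon n^{1-\varepsilon})}$ times a polynomial in the input size.*

*(ii) Fix an even $\beta\ge4$, and put $\varepsilon=1/\log_2\beta$. Consider BNs with no active cycle, growth $(2\beta,\beta)$ and at most $2\cdot3^{4\beta+1}$ states per node. Unless the Exponential Time Hypothesis fails, no algorithm decides whether $\mathbb P(X_v=x)>0$ in time $2^{o(n^{1-\varepsilon})}$.*

*Proof.* **(i):** A graph of treewidth $w$ can be given a tree decomposition of width $O(w)$ in time $2^{O(w)}$ times a polynomial [18]. Apply this to $G[An(K)]^m$ and eliminate the variables along the decomposition [15].

**(ii):** Under the hypothesis, 3-colourability of graphs with $N$ vertices and maximum degree four cannot be decided in time $2^{o(N)}$ (see [6]). Let $\Gamma$ be such a graph. Put $q=\beta/2$, take the least $m\ge1$ with $q^m\ge N$, and identify the vertices of $\Gamma$ with distinct words. We build a BN on $G(q,1,m)$. This graph satisfies $n^{1-\varepsilon}=O(N)$.

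Orient the edges of $\Gamma$. By König's edge-colouring theorem, they split into four classes, each of which extends to a permutation of the words. We use the rearrangeability of Beneš networks [2]: for any ordering $i_1,\dots,i_m$ of the coordinates, every permutation of the words is a composition of permutations that change, successively, only the coordinate $i_1,\dots,i_{m-1},i_m,i_{m-1},\dots,i_1$.

Travel through $P_m$ from $0$ to $1$ and back, and perform these changes at the leftmost point of each generation. This assigns to each edge $(a,a')$ a walk in layer $m$ from $x_m(0,a)$ to $x_m(0,a')$. Within one class and one direction of travel, the current words are distinct. So each node is visited by at most $8q$ walks.

Let each node store one of three colours for each walk that visits it. For a vertex $a$ of $\Gamma$, the node $x_m(0,a)$ also stores a colour for $a$. All these colours are independent and uniform. For each edge $(a,a')$, impose three requirements:

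* the colours stored for its walk agree along every arc of the walk;
* at the first node, this colour equals the colour of $a$;
* at the last node, it differs from the colour of $a'$.

Each requirement can be checked at one node, from the states of that node and its parents. Give every node an additional bit, equal to $1$ if its own checks succeed and the bits of all its parents equal $1$. The bit of the root equals $1$ with positive probability if and only if $\Gamma$ is 3-colourable. ∎

We turn to PCBNs, and to the second restriction of [8].

**Definition 6.1 (Restricted DAG).** A DAG has **interfering v-structures** if some node $u$ has children $c,c'$ such that neither of the sets $pa(u)\cap pa(c)$ and $pa(u)\cap pa(c')$ contains the other. It is **restricted** if it has neither active cycles nor interfering v-structures.

By [8, Theorem 4.1], a DAG is restricted if and only if its parents can be ordered so that the PCBN density is computed without integration, in the sense defined there.

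**Theorem 6.2.** *The width of a restricted DAG equals the largest number of parents of a node.*

*Proof.* Families are cliques of the moral graph, which gives one inequality. For the other, we may replace $G$ by $G[An(\{v\})]$ and assume that it is rooted.

We first show that, if $u$ is not the root, then $G[ch(u)]$ is rooted. Suppose that distinct $a,b\in ch(u)$ both have no child in $ch(u)$. A shortest path from $a$ to another child of $u$ would form an active cycle with $u$. So no other child of $u$ is a descendant of $a$, and the same holds for $b$. A shortest join between $a$ and $b$ then forms an active cycle with $u$, which is a contradiction.

For each non-root node $u$, choose a child $\tau(u)$ such that $pa(u)\cap pa(\tau(u))$ contains $pa(u)\cap pa(c)$ for every $c\in ch(u)$. This is possible because there are no interfering v-structures. The arcs $u\to\tau(u)$ form a tree. We attach the bag $fa(u)$ to each node $u$ of this tree.

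The bags containing $u$ are those of the nodes in $\{u\}\cup ch(u)$. If $c\in ch(u)$ is not the root of $G[ch(u)]$, it has a child $c'\in ch(u)$. Then $u\in pa(c)\cap pa(c')\subseteq pa(\tau(c))$, so $\tau(c)\in ch(u)$. Iterating $\tau$ from any node of $\{u\}\cup ch(u)$ therefore leads to the root of $G[ch(u)]$ without leaving this set. Hence the families form a tree decomposition of $G^m$. ∎

A model whose DAG is not restricted can be embedded in a larger model whose DAG is restricted. We say that a DAG $H$ on the same nodes **covers** $G$ if every d-separation of $H$ holds in $G$. This allows arcs to be reversed as well as added. Let $\pi(G)$ be the smallest possible maximum number of parents in a restricted DAG that covers $G$.

We use the moralization criterion [14]: for disjoint sets $X,Y,Z$, the set $Z$ d-separates $X$ from $Y$ if and only if it separates them in $G[An(X\cup Y\cup Z)]^m$.

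**Lemma 6.1.** *If $H$ covers $G$, then $w(G)\le w(H)$.*

*Proof.* Fix a node $v$, and let $B$ be its set of ancestors in $H$. Apply (T3) to $H[B]^m$. This gives an ordering $u_1=v,u_2,\dots,u_k$ of $B$, with separating sets $Z_i$ of size at most $w(H)$. Append the remaining nodes with $H$-parents before children, and for these nodes put $Z_i=pa_H(u_i)$. Again $|Z_i|\le w(H)$.

In $H$, each $Z_i$ d-separates $u_i$ from the remaining earlier nodes. For $i\le k$ this is the moralization criterion, and for $i>k$ it is the local Markov property. These d-separations also hold in $G$, and each of them involves $v$. They are therefore separations in $G[An(\{v\})]^m$, with the other nodes added as isolated nodes. By (T3), $w_G(\{v\})\le w(H)$. ∎

**Theorem 6.3.** *Every DAG satisfies $\pi(G)\ge w(G)$. If $G$ is rooted, has $n$ nodes and satisfies the assumptions of Theorem 5.1, then $\pi(G)=O(n^{1-\varepsilon})$.*

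*In particular, fix an even $\beta\ge4$. Over rooted DAGs with at most $n$ nodes, no active cycle and growth $(2\beta,\beta)$, the largest value of $\pi(G)$ is $\Theta(n^{1-1/\log_2\beta})$.*

*Proof.* The first statement follows from Lemma 6.1 and Theorem 6.2.

For the second, use Theorem 5.1(i) and (T1). Every $G[U]$ has a set of $O(|U|^{1-\varepsilon})$ nodes whose deletion leaves components with at most $|U|/2$ nodes. Recursively, concatenate path decompositions of these components and add the deleted set to every bag. The resulting bags have size $O(\sum_{i\ge0}(n/2^i)^{1-\varepsilon})=O(n^{1-\varepsilon})$. Replacing nodes by their families gives a path decomposition of $G^m$ with bags of the same order.

Number the nodes $u_1,\dots,u_n$ in order of their first appearance in this decomposition. Define $H$ by letting the parents of $u_i$ be the earlier nodes in the first bag that contains $u_i$. Each node occupies consecutive bags, so in $H$
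$$u_i\to u_k\ \text{ and }\ i<j<k\quad\Longrightarrow\quad u_i\to u_j.$$
It follows that every parent set is a clique, so $H$ has no active cycle. It also follows that the sets $pa_H(u_j)\cap pa_H(u_k)$ decrease as $k>j$ increases. Thus $H$ is restricted.

Every node before $u_i$ that has a neighbour in $G^m$ among $u_i,\dots,u_n$ belongs to $pa_H(u_i)$. So $pa_H(u_i)$ separates $u_i$ from the remaining earlier nodes in $G^m$, and hence d-separates them in $G$. These statements imply all d-separations of $H$ through the semi-graphoid axioms, which d-separation in $G$ satisfies [16, Chapter 3]. Therefore $H$ covers $G$.

The last statement follows from the first two and Theorem 5.2. ∎

For example, the graphs $G(2,1,m)$ have no active cycle and at most ten parents per node. Yet every restricted DAG that covers one of them has a node with $\Omega(\sqrt n)$ parents.

## 7 Conclusion

The two restrictions that make a PCBN integration-free have different effects. Excluding active cycles reduces the largest width from order $n$ to order $n^{1-1/\log_2\beta}$. Excluding interfering v-structures does not reduce its order when imposed alone, but together with the first restriction it reduces the width to the number of parents. The bounds concern only the graph, so they apply to discrete networks as well as to copula-based ones.

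The constant in Theorem 5.1 has not been optimized, and it is large. Two gaps remain in the exponent. When only the number of parents is prescribed and there is no active cycle, the optimal value of $1/\varepsilon$ is determined up to an additive term of $2$. When active cycles of bounded length are allowed, it is determined up to a constant factor.
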